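\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{open}[theorem]{Open Problem}
\def\paradot#1{\par\medskip\noindent{\bf\boldmath #1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\X{{\cal X}}\def\A{{\cal A}}\def\C{{\cal C}}\def\F{{\cal F}}
\def\G{{\cal G}}\def\K{{\cal K}}\def\E{{\mathbb E}}
\def\eps{\varepsilon}\def\tq{\tilde q}\def\hd{\text{head}}

\begin{document}
\title{\bf Block Sorting Resists\\ Offline to Online Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every offline estimator can be made online at a logarithmic price in
regret. Hutter (2014) showed by diagonalization that such a conversion
can be slow, and asked whether this happens for any estimator of
practical relevance. We show that, under standard average-case
hypotheses, it happens for Burrows--Wheeler compression. The
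transformed string may be coded by Laplace's rule in order-one
contexts, or by move-to-front and a restarting Laplace rule. If random
3SAT with $D$ variables and $D\log^4D$ clauses is hard to refute for
polynomial-size circuits, then every polynomial-time online predictor
has extra regret at least $n^{1-\eps}$ for every $\eps>0$, even if it is
told the length $n$. The exponent is optimal. If learning sparse
parities with noise is hard, the same bound holds in expectation over
one efficiently samplable source.
\end{abstract}
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}\label{sec:Intro}

A compressor that reads the whole file first defines an {\em offline}
probability $q_n$ on the strings of each length $n$. A compressor that
works letter by letter defines an {\em online} predictor $\tq$. Hutter
\cite{Hut14} studies the extra regret $R_n=\max_x\ln[q_n(x)/\tq(x)]$ of
replacing the first kind by the second. A mixture $\tq^{\text{mix}}$
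over all lengths always achieves $R_n\leq2\ln(n+2)$ \cite{San06,Hut14},
so reading ahead is of almost no statistical value.

It can have computational value. For each $r$, Theorem~4 of
\cite{Hut14} gives a polynomial-time $(q_n)$ that forces
$R_n\geq r\ln n$ on all polynomial-time $\tq$. Theorem~5 there gives
linear regret for an exponential-time $(q_n)$ used as an oracle. Both
estimators are built by diagonalization. Section~7 of that paper asks
whether any estimator of practical relevance rules out logarithmic
regret for fast predictors. We give such an estimator, for which the
regret is almost linear.

\paradot{Block sorting}
The Burrows--Wheeler transform \cite{BW94} sorts the letters of a file
by their contexts, and a simple adaptive coder then compresses the
result. The method is offline, since the last letters of the file can
change the order of all others. Its usual analyses treat it as a form
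of context modelling \cite{CT97,Man01,EVKV02}, which can be done
online. Strings whose transform has few runs are indeed easy to
predict: they have short Lempel--Ziv parses \cite{GNP18}, on which fast
predictors make few mistakes \cite{Kos26,Avn26}. Gagie \cite{Gag07}
separates block sorting from streaming compressors with little memory.
Our predictors may store the whole past and spend any polynomial time
on it.

\paradot{Earlier separations}
For estimators designed for the purpose, cryptography gives large
regret in a routine way. One takes the output of a pseudorandom
generator followed by its seed. Related constructions separate
samplable from computable distributions \cite{BCGL92}, batch from
mistake-bound learning \cite{Blu94}, and time-bounded compression from
polynomial-time betting \cite{NPSS24}. Random constraint satisfaction
has been used to show hardness of improper learning \cite{DLS14} and of
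predicting specially built hidden Markov models \cite{SKLV18}. We
follow \cite{DLS14} in turning a learner into a refutation algorithm.
The difference here is that the estimator is fixed and contains nothing
cryptographic. The hard problem has to be placed in the data.

\paradot{Contributions \& contents}
Section~\ref{sec:Form} defines the estimators, the predictors and the
hardness hypotheses. Section~\ref{sec:Ex} checks the one property we
need for two common ways of coding the transformed string.
Section~\ref{sec:CC} states the lower bounds: $n^{1-\eps}$ in the worst
case, $n/(\log n)^{O(1)}$ under a stronger hypothesis, and $n^{1-\eps}$
in expectation. To our knowledge these are the first superlogarithmic
lower bounds on fast conversion for an estimator used in practice. The
worst-case bounds follow from an unconditional reduction, which is
proved in Section~\ref{sec:Proofs}. Section~\ref{sec:Open} says what
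the results do not cover. Appendix~\ref{app:SAT} contains the step from
parity equations to 3SAT, and Appendix~\ref{app:Not} lists the notation.

\section{Problem Formulation}\label{sec:Form}

Let $\X$ be a fixed ordered alphabet of $d\geq2$ letters. We write
$\log$ for the binary logarithm, $[D]$ for $\{0,...,D-1\}$, and
$\forall'n$ for `for all but finitely many $n$'.

\paradot{Offline estimators}
Sort the $n$ cyclic rotations of $x\in\X^n$ lexicographically. Their
last letters form the transform $L(x)\in\X^n$. The string $x$ can be
recovered from $L(x)$ and the place of $x$ in the sorted list
\cite{BW94}. A {\em back end} is a probability $\rho$ on $\X^n$ for
each $n$. Coding $L(x)$ with $\rho$ and the place uniformly gives the
{\em block sorting estimator}
\begin{equation}\label{eq:qn}
  q_n(x)~:=~\tfrac1n\,\rho(L(x)).
\end{equation}
This sums to at most 1. Normalizing it only raises the regret, so our
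lower bounds survive normalization.

There is also a normalized version that is polynomial-time whenever
$\rho$ is. The transform $L^*$ of Gil and Scott \cite{GS12} is a
polynomial-time bijection of $\X^n$ that agrees with $L$ on every
string that is its own least rotation. Let $q_n^*(x)$ be the average of
$\rho(L^*(x'))$ over the $n$ rotations $x'$ of $x$. Then $q_n^*$ sums
to 1 and $q_n^*\geq q_n$.

\paradot{Fast online predictors}
A function $\tq:\X^*\to[0,1]$ is {\em online} if it is 1 on the empty
string and $\tq(x)=\sum_{a\in\X}\tq(xa)$ for all $x$. Its extra regret is
\[
  R_n~\equiv~R_n(\tq||q_n)~:=~\max_{x\in\X^n}\ln\frac{q_n(x)}{\tq(x)}.
\]
A {\em circuit for $\tq$ at length $n$} is a Boolean circuit that maps
each $x$ of length at most $n$ to a rational within a factor 2 of
$\tq(x)$. We call $\tq$ {\em fast} if it has such circuits of size
$n^{O(1)}$. We allow a different $\tq$ for each $n$, so the predictor
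may know the horizon.

Every polynomial-time predictor with exact or relatively accurate
output is fast. If the conditional probabilities are only available to
any inverse-polynomial additive accuracy, mix each with the uniform
distribution at weight $1/n$. This gives a fast predictor and adds at
most 2 to the regret.

\paradot{Adaptive back ends}
Choose three two-letter subsets $\C,\A,\F$ of $\X$, which may coincide.
A {\em piece} is a nonempty string of one of three kinds. A
{\em constant} piece repeats one letter of $\C$. An {\em alternating}
piece alternates between the letters of $\A$. A {\em free} piece is any
string over $\F$. We call $\rho$ {\em adaptive} if, for some choice of
$\C,\A,\F$ and some constant $c_0$,
\begin{equation}\label{eq:Ad}\tag{Ad}
  -\log\rho(y)~\leq~\phi+c_0\,r\log n
\end{equation}
whenever $y\in\X^n$, $n\geq2$, is a concatenation of $r$ pieces whose
free pieces have total length $\phi$.

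\paradot{Hardness hypotheses}
Fix $k\geq3$ and let $D=2^b$. Let $T\subset[D]^k$ be the set of tuples
with $k$ different entries. A {\em system} consists of tuples
$u^1,...,u^m\in T$ and bits $y_1,...,y_m$. It stands for the equations
\[
  s(u^t_1)+...+s(u^t_k)~\equiv~y_t\pmod 2,\qquad t=1,...,m,
\]
in an unknown assignment $s:[D]\to\{0,1\}$. In a {\em random} system
all $u^t$ and $y_t$ are uniform and independent. In a {\em planted}
system with noise $\eta$, the $y_t$ are instead computed from a uniform
$s$ and then flipped independently with probability $\eta$.

A {\em $(D,m,e)$-refuter} is a circuit that outputs `refuted' on a
random system with probability at least $3/4$, and never does so if
some assignment violates at most $e$ equations. We use the following
hypotheses, in which $D$ ranges over powers of two.
\begin{itemize}
\item[(XOR)] There is a $k$ such that, for every $a$ and all large $D$,
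no $(D,Db^2,D)$-refuter has size at most $D^a$.
\item[(SAT)] For every $a$ and all large $D$, no circuit of size at
most $D^a$ refutes half of all 3CNF formulas with $D$ variables and
$Db^4$ clauses without refuting a satisfiable one.
\item[(LPN)] There is a $k$ such that, for $m=Db^2$ and
$\eta=1/(2b^2)$, polynomial-size circuits distinguish planted from
random systems only with advantage $D^{-\omega(1)}$.
\end{itemize}
(SAT) is Feige's hypothesis \cite{Fei02}, taken for circuits and at
polylogarithmic instead of constant density. (LPN) is the sparse
learning parity with noise assumption, which is used in cryptography
with less noise and more equations \cite{Ale03,ABW10}. It implies
(XOR), because a planted system has at most $D$ flips with probability
$1-o(1)$.

The known polynomial-time refutation algorithms need about $D^{k/2}$
constraints \cite{AOW15}. See \cite{RRS17,KMOW17} for the trade-off
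with running time and for matching sum-of-squares lower bounds. The
easy instances found in \cite{BLRS26} use specially constructed tuples,
whereas ours are uniform.

\section{Examples}\label{sec:Ex}

Both examples are built on Laplace's rule. It gives a string $y$ of
length $l\leq n$ with letter counts $l_1,...,l_d$ the probability
\begin{equation}\label{eq:Lap}
  \binom{l}{l_1~...~l_d}^{-1}\binom{l+d-1}{d-1}^{-1}
  ~\geq~(n+1)^{-d}\prod_{t=1}^l\theta(y_t)
\end{equation}
for every distribution $\theta$ on the letters. The inequality holds
because the strings with these counts have total $\theta$-probability
at most 1, and there are at most $(n+1)^d$ count vectors.

\paradot{Context Laplace}
Some block sorting compressors apply a low-order context model directly
to $L(x)$ \cite{Mah13}. The simplest such back end of order $o\geq1$
codes the first $o$ letters uniformly. After that it runs a separate
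Laplace rule for each value of the preceding $o$ letters.

Let $d\geq6$ and take $\C,\A,\F$ disjoint. Consider the Markov chain
that repeats a letter of $\C$, switches a letter of $\A$, and follows a
letter of $\F$ by a uniform letter of $\F$. It may do anything after
other letters. Let $\theta$ follow this chain with probability $1-1/n$
and otherwise draw a uniform letter. For $y$ as in \eqref{eq:Ad},
applying \eqref{eq:Lap} in each context gives
\[
  \rho(y)~\geq~d^{-o}(n+1)^{-d^{o+1}}\,(1-\tfrac1n)^n\,2^{-\phi}\,(dn)^{-r},
\]
which implies \eqref{eq:Ad}. The same argument covers every back end
with worst-case regret $O(\log n)$ against first-order Markov chains.

\paradot{Move-to-front with restarts}
Move-to-front \cite{BSTW86} keeps a list of the letters. It replaces
each letter by its current place $0,...,d-1$ in the list and then moves
it to the front. This map is a bijection. The statistics of its output
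vary along $L(x)$, so practical coders adapt locally \cite{BK00}; bzip2
switches between several code tables. We model this in the manner of
\cite{Wil96}. Cut each of the $n-1$ gaps independently with probability
$1/n$, restart Laplace's rule at each cut, and let $\rho$ be the
mixture over all sets of cuts. Dynamic programming computes $\rho$ in
polynomial time.

Let $\C=\A=\F$ be the first two letters of the initial list. On strings
over these letters, $y_t$ with $t\geq2$ becomes 0 if $y_t=y_{t-1}$ and
1 otherwise. Cut before and after the first letter of each piece. This
set of cuts has probability at least $n^{-2r}(1-1/n)^n$. It leaves at
most $2r$ segments. Each is constant, or is binary and lies inside a
free piece. Applying \eqref{eq:Lap} to each segment gives
\eqref{eq:Ad}. We have shown:

\begin{theorem}[Adaptive back ends]\label{thm:Ex}
Context Laplace is adaptive for every order $o\geq1$ and every
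$d\geq6$. Move-to-front with restarts is adaptive for every $d\geq2$.
\end{theorem}

\section{Computational Complexity of Conversion}\label{sec:CC}

From now on $(q_n)$ is the estimator \eqref{eq:qn} with any fixed
adaptive back end.

\begin{theorem}[Almost linear regret for fast online]\label{thm:Main}
Let $\tq$ be any fast online predictor.
\begin{itemize}
\item[(i)] If (XOR) or (SAT) holds, then for every $\eps>0$
\[
  R_n(\tq||q_n)~\geq~n^{1-\eps}\quad\forall'n.
\]
\item[(ii)] Suppose there are $k$ and $0<\gamma<\frac12$ such that, for
all large $D$, no $(D,\lceil D^{1+\gamma}\rceil,D)$-refuter has size at
most $2^{D^\gamma}$. Then
\[
  R_n(\tq||q_n)~\geq~n/(\log n)^{3(k+1)/\gamma}\quad\forall'n.
\]
\end{itemize}
\end{theorem}

The uniform predictor has $R_n\leq n\ln d$, so the exponent in (i)
cannot be improved. Under either hypothesis, the best regret is
therefore $n^{1-o(1)}$ for fast predictors and at most $2\ln(n+2)$ for
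unrestricted ones. Open Problem~7 of \cite{Hut14} asks whether regret
$\sqrt n$, or even $O(\log^2n)$, is always attainable in polynomial
time. By (i), both fail already for the estimator $q_n^*$ on the binary
alphabet.

Part (i) is robust to small changes of the coder. If another estimator
satisfies $q_n'\geq\exp(-n^{1-\delta})q_n$ for some $\delta>0$, the
bound carries over to it by subtraction.

Some hypothesis is needed. If \#P functions have polynomial-size
circuits, then for both back ends of Section~\ref{sec:Ex} the marginals
of $q_n^*$ form a fast predictor with $R_n\leq0$.

Hutter also suggests weakening worst-case regret to expected regret.
The next theorem shows that this does not help if the data may come
from any samplable source.

\begin{theorem}[One source defeats all fast online]\label{thm:Exp}
Assume (LPN) and let $\eps>0$. There are distributions $\mu_n$ on
$\X^n$, samplable in expected polynomial time, such that every fast
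online $\tq$ satisfies
\[
  \E_{x\sim\mu_n}\ln\frac{q_n(x)}{\tq(x)}~\geq~n^{1-\eps}\quad\forall'n.
\]
\end{theorem}

The idea behind both theorems is to make the sorting step compute. We
write a file as a list of records, which we view as a deck of cards.
Each field of the records gives one interval of $L(x)$, and this
interval describes one shuffle of the deck. An alternating interval
rotates the binary digits of every card's position. An interval with
$O(D)$ runs shifts the cards by secret amounts, which leaves no trace
in most records. After $k$ shifts, the parity of a card's position is a
sum of $k$ secret bits. So the offline code pays $O(D\log n)$ bits for
the secret, while an online predictor faces a stream of noisy parity
equations.

The main difficulty is the accounting. A predictor can pay for the hard
bits with any bits that $q_n$ wastes elsewhere. A deck holds about
$D^{k+1}$ records but only about $D\log^2D$ hard bits, so almost
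nothing may be wasted. We therefore end each record with a random key.
The keys make the records appear in random order and hide the secret
shifts, and an adaptive back end codes them at their entropy.

\section{Proofs of the Lower Bounds}\label{sec:Proofs}

Both parts of Theorem~\ref{thm:Main} follow from the next statement,
which needs no hypothesis.

\begin{theorem}[Good online implies refutation (general)]\label{thm:Gen}
Fix an adaptive back end and $k\geq3$. There is a constant $c$ such
that the following holds for all $n\geq c$. Let $D=2^b$, and let
$e\geq0$ and $m$ be integers with
\[
  \log^2n\leq D\leq n^{1/(k+3)}
  \qquad\text{and}\qquad
  c\,(D+e)\log n\leq m\leq\tfrac14D^{k/2}.
\]
If an online $\tq$ has a circuit of size $S$ at length $n$ and
$R_n(\tq||q_n)\leq n/D^{k+1}$, then there is a $(D,m,e)$-refuter of
size at most $(S+n)^c$.
\end{theorem}

\paradot{Proof of Theorem~\ref{thm:Gen}}
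Implicit constants depend only on $k$ and the back end. We take $n$,
and hence $D$ and $m$, to be large. Let $W$ be the least power of two
with $W\geq8kD$, and put
\begin{align*}
  N&:=WD^k, & g&:=2\log N, & h&:=g+\log N+k(b+1)+1,\\
  \lambda&:=4+2\lceil\log n\rceil, & B&:=Nh(\lambda+1), & M&:=\lfloor n/B\rfloor.
\end{align*}
Our strings will have $M$ blocks of length $B$. Each block has $N$
records, and each record has $h$ fields. The bounds on $D$ give
\begin{equation}\label{eq:Size}
  h\lambda=O(\log^2n)=O(D),\qquad B=O(D^{k+2}),\qquad M=\Omega(n/D^{k+2}).
\end{equation}

\paradot{A deck that evaluates parities}
Take a deck of $N$ cards in positions $0,...,N-1$. A {\em column} is a
string of $N$ bits. To {\em apply} it, label each card with the bit at
its current position. Then put the cards labelled 0 before those
labelled 1, keeping the order within each group.

The {\em parity column} $0101...01$ sends position $v$ to
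$(v\bmod2)N/2+\lfloor v/2\rfloor$. That is, it moves the lowest binary
digit of $v$ to the top, a familiar property of perfect shuffles
\cite{DGK83}.

We write positions in mixed radix, most significant digit first.
Digits named $u$ lie in $[D]$, and digits named $z$ lie in $[W]$. The
initial position $v=[z,u_k,...,u_1]$ of a card defines its
{\em offset} $z$ and its {\em tuple} $u=(u_1,...,u_k)$.

Let $s:[D]\to\{0,1\}$ and $E\subseteq T$ be given. With $s(-1):=0$, define
\[
  \delta(a):=(s(a)-s(a-1))\bmod2,\qquad
  \sigma(a):=\delta(0)+...+\delta(a)\qquad(a\in[D]).
\]
Then $0\leq\sigma(a)\leq D$ and $\sigma(a)\equiv s(a)\pmod2$. We apply
the following $h-g$ columns in order.
\begin{enumerate}
\item Apply the parity column $\log N$ times.
\item For $i=1,...,k$, apply the parity column $b$ times and then the
$i$-th {\em shift column}. For each $a\in[D]$, this column has
$\delta(a)D^{k-i}$ consecutive ones starting at position $aN/D$. All
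its other bits are zero.
\item Apply the {\em output column}. Its bit at position
$[u_k,...,u_1,z]$ is $(z+1_E(u))\bmod2$.
\end{enumerate}
Each shift column has at most $2D$ runs. Since $W$ is even, the output
column is the parity column complemented on $|E|$ intervals. It
therefore splits into at most $2|E|+1$ alternating stretches.

Now follow a card with initial position $v=[z,u_k,...,u_1]$ and
$z\geq kD$. In step~1 its labels spell out $v$, and it returns to
position $v$. Put $z_i:=z-\sigma(u_1)-...-\sigma(u_i)$. We claim that
after round $i$ of step~2 its position is
\[
  [u_i,...,u_1,\,z_i,\,u_k,...,u_{i+1}].
\]
This holds for $i=0$. In round $i$, the parity columns spell out $u_i$
and move the card to $[u_i,...,u_1,z_{i-1},u_k,...,u_{i+1}]$. Here the
digit $z_{i-1}$ has place value $D^{k-i}$, and $z_{i-1}\geq D$. So the
card lies beyond the ones that start at $u_iN/D$, and the shift column
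labels it 0. Exactly $\sigma(u_i)D^{k-i}$ ones precede it, and its
position drops by that amount. There is no borrow, since
$\sigma(u_i)\leq D\leq z_{i-1}$. This proves the claim.

The card thus reaches step~3 at $[u_k,...,u_1,z_k]$. Its last label is
\begin{equation}\label{eq:Out}
  z+s(u_1)+...+s(u_k)+1_E(u)\pmod2,
\end{equation}
and {\em all its other labels depend on $v$ alone}.

\paradot{From decks to strings}
Let $\K$ be the set of sequences $\kappa=(\kappa_1,...,\kappa_N)$ of
different {\em keys} in $[2^g]$. The {\em rank} $v_t$ is the number of
keys smaller than $\kappa_t$. Card $t$ starts at position $v_t$. Let
$\ell_1,...,\ell_g$ be the bits of its key, least significant first.
Let $\ell_{g+1},...,\ell_h$ be the labels it receives, in order.

We write key bits with the letters of $\F$, labels from shift columns
with those of $\C$, and all other labels with those of $\A$. In each
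pair the smaller letter stands for 0.

Give each pair $(j,i)$ with $1\leq j\leq M$ and $1\leq i\leq h$ its own
binary address $\alpha_1\alpha_2...$ of length $\lceil\log n\rceil$.
This is possible since $Mh\leq n$. The corresponding {\em marker} is
the word
\[
  \#_{j,i}~:=~0110\,\alpha_10\,\alpha_20\,...\,\alpha_{\lceil\log n\rceil}0
\]
of length $\lambda$, written with the letters of $\C$. The {\em record}
of a card in block $j$ is
\[
  \ell_h\,\#_{j,h}~~\ell_{h-1}\,\#_{j,h-1}~~...~~\ell_1\,\#_{j,1}.
\]
The {\em block} $X_j(s,E,\kappa)$ lists the records of cards $1,...,N$
in this order. Our strings are
\begin{equation}\label{eq:x}
  x~=~X_1(s_1,E_1,\kappa^1)~...~X_M(s_M,E_M,\kappa^M)~0^{n-MB},
\end{equation}
where the padding uses the smaller letter of $\C$, and the parameters
of the blocks are arbitrary.

\paradot{The strings compress well}
We show that there is a constant $c_1$ such that every string
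\eqref{eq:x} satisfies
\begin{equation}\label{eq:Code}
  -\log q_n(x)~\leq~\sum_{j=1}^M\big(gN+c_1(D+|E_j|)\log n\big).
\end{equation}
Read $x$ cyclically. Each letter $\ell_i$ stands between two zeros of
$\C$, so the word $11$ over $\C$ occurs only as the second and third
letters of a marker. Hence markers occur only where we placed them. We
split $L(x)$ into pieces by treating two kinds of rotations.

{\em Rotations that begin with a marker.} Exactly $N$ rotations begin
with $\#_{j,i}$. They are consecutive in the sorted list, and their
last letters are the $\ell_i$ of the $N$ cards of block $j$. For
$i\leq g$ these letters form one free piece, whatever their order.

For $i>g$, the rotations are ordered lexicographically by
$(\ell_{i-1},...,\ell_1)$. These words are all different because they
contain the keys, so no comparison goes beyond the end of a record.
For $i=g+1$ this is the order by key, which is the initial order of the
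deck. Applying a column makes the new label the leading sort criterion.
By induction, the order of the rotations is the order of the deck just
before $\ell_i$ is assigned. So the column that assigns $\ell_i$
appears letter for letter in $L(x)$. This correspondence between
columns and stable sorting is the one behind Durbin's positional
transform \cite{Dur14}.

In total, the markers of block $j$ contribute at most $h+2kD+2|E_j|$
pieces. The free ones among them have total length $gN$.

{\em All other rotations.} Their last letter belongs to a marker or to
the padding, so it lies in $\C$. Group them by their first $2\lambda$
letters. Each group is consecutive in the sorted list. Call such a
rotation {\em regular} if its last letter and its first $2\lambda$
letters form a window of $x$ that lies inside one block or inside the
padding. At most $2\lambda(M+1)$ rotations are irregular.

Inside a block a marker starts every $\lambda+1$ letters. So the first
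$2\lambda$ letters of a regular rotation there contain a whole marker
and at most two letters $\ell_i$. That marker and its place in the
window determine all marker letters of the window, including the last
letter of the rotation. A regular rotation in the padding begins with
$0^{2\lambda}$ and ends with 0.

It follows that the regular rotations of a group share their last
letter, and that at most $4Mh(\lambda+1)+1$ groups contain a regular
rotation. Each irregular rotation adds at most two pieces. So these
rotations contribute $O(Mh\lambda)$ constant pieces, which is $O(MD)$
by \eqref{eq:Size}.

Altogether $L(x)$ has $O(\sum_j(D+|E_j|))$ pieces, with $\phi=MgN$.
Now \eqref{eq:Ad} and \eqref{eq:qn} give \eqref{eq:Code}.

\paradot{Writing a system into the head of a block}
Call $\kappa\in\K$ {\em good} if cards $1,...,m$ have offsets at least
$kD$ and their tuples are $m$ different members of $T$. Let $\G$ be the
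set of good sequences. Since $2^g=N^2$, a union bound gives
$|\K|\geq\frac122^{gN}$. For uniform $\kappa\in\K$, the set of keys and
the permutation of ranks are uniform and independent. We also have
$|T|-m=(1-o(1))D^k$ and $W-kD\geq\frac78W$. Hence
\begin{equation}\label{eq:Good}
  |\G|~=~|\K|\prod_{t=0}^{m-1}\frac{(|T|-t)(W-kD)}{N-t}
  ~\geq~\tfrac12\,2^{gN}(\tfrac34)^m~\geq~2^{gN-m/2}.
\end{equation}

The {\em view} of $\kappa\in\G$ is $\omega:=(\kappa_t,v_t)_{t\leq m}$.
Let $Z(\omega)$ be the number of sequences in $\K$ with this view, all
of which are good. Sort the $m$ pairs by key, write them as
$(\kappa_{(t)},v_{(t)})$, and add the pairs $(-1,-1)$ and $(2^g,N)$
with indices $0$ and $m+1$. Choosing the remaining keys gap by gap and
then ordering them gives
\[
  Z(\omega)~=~(N-m)!\,\prod_{t=0}^m
  \binom{\kappa_{(t+1)}-\kappa_{(t)}-1}{v_{(t+1)}-v_{(t)}-1},
\]
which is computable in time $n^{O(1)}$.

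Given a system $(u^t,y_t)_{t\leq m}$ with different tuples, we generate
a view as follows. Draw independent uniform offsets
$z^1,...,z^m\in\{kD,...,W-1\}$ and a uniform set of $N$ keys. We call
these choices the {\em coins}. Let $v_t:=[z^t,u^t_k,...,u^t_1]$, and
let $\kappa_t$ be the key of rank $v_t$. If the tuples are uniform
subject to being different, then $\omega$ is distributed as the view of
a uniform member of $\G$. That is,
\begin{equation}\label{eq:View}
  \Pr[\omega]~=~Z(\omega)/|\G|.
\end{equation}

Let $\hd_j(\omega,y)$ consist of $m$ records with the markers of block
$j$. Record $t$ has key $\kappa_t$ and last label $(z^t+y_t)\bmod2$.
Its other labels are those determined by $v_t$. A head can be written
down without knowing $s$ or $E$. All heads have the same length, and
the head determines $(\omega,y)$, because step~1 spells out the ranks.
By \eqref{eq:Out}, if $\kappa$ has view $\omega$ and
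\begin{equation}\label{eq:Fit}
  y_t~\equiv~s(u^t_1)+...+s(u^t_k)+1_E(u^t)\pmod2\qquad\text{for all }t\leq m,
\end{equation}
then the block $X_j(s,E,\kappa)$ begins with $\hd_j(\omega,y)$.

\paradot{Small regret implies one well-predicted block}
Call a block {\em admissible} if $|E|\leq e$. By \eqref{eq:Code} and
the finiteness of $R_n$, the predictor $\tq$ is positive on all strings
\eqref{eq:x}. Build such a string $x$ from left to right. Given the
string $w_j$ of the first $j-1$ blocks, choose the admissible $j$-th
block $X$ that minimizes $\tq(w_jX)/\tq(w_j)$. Call the minimum
$\pi_j$. Then
\[
  \prod_{j=1}^M\pi_j~=~\tq(w_{M+1})~\geq~\tq(x)~\geq~\exp(-R_n)\,q_n(x).
\]
By \eqref{eq:Code}, some $j$ has $\pi_j\geq2^{-gN-\beta}$, where
\[
  \beta~:=~\Big\lceil c_1(D+e)\log n+\frac{n}{D^{k+1}M\ln2}\Big\rceil
  ~=~O((D+e)\log n).
\]
The last step uses \eqref{eq:Size}. Fix this $j$ and put
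$p(X):=\tq(w_jX)/\tq(w_j)$. Since $\pi_j$ is a minimum,
\begin{equation}\label{eq:All}
  p(X)~\geq~2^{-gN-\beta}\qquad\text{for every admissible $j$-th block }X.
\end{equation}
We choose $c$ so large that $m\geq2\beta+16$.

\paradot{A well-predicted block implies a refuter}
The refuter has $j$, $w_j$ and $\beta$ built in. If two tuples of its
input coincide, it does not refute. Otherwise it generates $\omega$
from the coins. It then uses the circuit for $\tq$ to compute a number
$\hat p$ within a factor 4 of $p(\hd_j(\omega,y))$. It outputs
`refuted' if and only if
\[
  \hat p~<~\tfrac14\,Z(\omega)\,2^{-gN-\beta}.
\]

Suppose some assignment $s$ violates at most $e$ equations, and let $E$
be the set of their tuples. Then \eqref{eq:Fit} holds. So the
$Z(\omega)$ sequences with view $\omega$ give $Z(\omega)$ different
admissible blocks that begin with $\hd_j(\omega,y)$. Since $p$ is
online, \eqref{eq:All} gives
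$p(\hd_j(\omega,y))\geq Z(\omega)2^{-gN-\beta}$. The system is
therefore not refuted, whatever the coins.

Now let the system be random. Two tuples coincide with probability at
most $\binom m2/|T|\leq\frac1{16}$. Condition on different tuples. By
\eqref{eq:Good} and \eqref{eq:View}, each pair $(\omega,y)$ has
probability
\[
  2^{-m}Z(\omega)/|\G|~\leq~Z(\omega)\,2^{-gN-m/2}.
\]
If it is not refuted, then
$Z(\omega)2^{-gN}\leq2^{\beta+4}p(\hd_j(\omega,y))$. The heads are
different strings of equal length, so their $p$-values sum to at most
1. The conditional probability of not refuting is thus at most
$2^{\beta+4-m/2}\leq\frac1{16}$.

So a random system is refuted with probability at least $7/8$. By
averaging, this remains true for some fixed value of the coins. With
that value built in, the procedure is a circuit of size
$(S+n)^{O(1)}$.
\qed

\paradot{Proof of Theorem~\ref{thm:Main}}
(i) We may assume $\eps<1$. Take $k$ from (XOR), or $k=3$ under (SAT).
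Let $D=2^b$ be the largest power of two with $D\leq n^{\eps/(k+3)}$.
Then $\log n=O(b)$ and $n/D^{k+1}\geq n^{1-\eps}$. Suppose that
$R_n<n^{1-\eps}$ for infinitely many $n$.

For $m=Db^2$ and $e=D$, the conditions of Theorem~\ref{thm:Gen} hold
for all large such $n$. This gives $(D,Db^2,D)$-refuters of size
$n^{O(1)}=D^{O(1)}$ for infinitely many $D$, contrary to (XOR).

The conditions also hold for $k=3$, $m=Db^4$ and
$e=10D\lceil b^{5/2}\rceil$, since $(D+e)\log n=O(Db^{7/2})$.
Appendix~\ref{app:SAT} turns the resulting refuters into circuits that
contradict (SAT).

(ii) Let $D$ be the least power of two with $D^\gamma\geq\log^2n$. Let
$m=\lceil D^{1+\gamma}\rceil$ and $e=D$. Then $m\geq D\log^2n$, and
$m\leq\frac14D^{k/2}$ for large $n$ because $\gamma<\frac12$. If
$R_n\leq n/D^{k+1}$ for a large $n$, Theorem~\ref{thm:Gen} gives a
refuter of size $n^{O(1)}\leq2^{\log^2n}\leq2^{D^\gamma}$, which is
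excluded. The claim follows from $D\leq(\log n)^{3/\gamma}$.
\qed

\paradot{Proof of Theorem~\ref{thm:Exp}}
Take $k$ from (LPN) and $D$ as in the proof of
Theorem~\ref{thm:Main}(i). Let $m=Db^2$ and $\eta=1/(2b^2)$. The source
$\mu_n$ outputs a string \eqref{eq:x} with independent blocks. In each
block, $s$ is uniform and $\kappa$ is uniform in $\G$. The set $E$
contains each of the tuples of cards $1,...,m$ independently with
probability $\eta$. All of this can be sampled in expected polynomial
time. Since $|E|$ has mean $D/2$, \eqref{eq:Code} gives
\begin{equation}\label{eq:Off}
  \E[-\log q_n(x)]~\leq~M\big(gN+O(Db)\big).
\end{equation}

We may assume that $\tq$ is positive on the support of $\mu_n$, since
otherwise the expected regret is infinite. Fix $j$ and any value $w$ of
the earlier blocks, and put $p(X):=\tq(wX)/\tq(w)$. By \eqref{eq:Fit},
block $j$ begins with $\hd_j(\omega,y)$. Here $(\omega,y)$ comes from a
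planted system conditioned on different tuples, with independent
coins. Write $H$ for Shannon entropy in bits, and define the truncated
loss
\[
  \Lambda~:=~\min\{-\log p(\hd_j(\omega,y)),~nd\}.
\]

The values $2^{-\Lambda}$ sum to at most 2 over all heads. If $y$ were
uniform, Gibbs' inequality would therefore give
$\E\Lambda\geq H(\omega)+m-1$. We claim that for planted $y$,
\begin{equation}\label{eq:HeadLoss}
  \E\Lambda~\geq~H(\omega)+m-8
\end{equation}
for all large $n$ and all $j$ and $w$.

Suppose not. A circuit of size $n^{O(1)}$ computes an integer
$\hat\Lambda\in[0,nd]$ within 3 of $\Lambda$. Its expectations for
uniform and planted $y$ differ by more than 1. Since
$\E\hat\Lambda=\sum_{a=1}^{nd}\Pr[\hat\Lambda\geq a]$, one of the tests
$\hat\Lambda\geq a$ has advantage at least $1/(nd)$, given different
tuples. Let this test reject when two tuples coincide, and fix the
coins by averaging. It then distinguishes planted from random systems
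with advantage $\Omega(1/n)$. As $n=D^{O(1)}$, (LPN) allows this for
only finitely many $n$. This proves \eqref{eq:HeadLoss}.

The expected loss of $p$ on the rest of the block is at least its
entropy given the head. The rest contains the remaining keys, and $y$
depends on $\kappa$ only through $\omega$. So this entropy is at least
\[
  H(\kappa\,|\,\omega,y)~=~H(\kappa\,|\,\omega)~=~\log|\G|-H(\omega).
\]
Adding \eqref{eq:HeadLoss} and using \eqref{eq:Good}, the expected loss
on block $j$ is at least $gN+m/2-8$. Sum over $j$ and subtract
\eqref{eq:Off}. By \eqref{eq:Size}, for large $n$,
\[
  \E\ln\frac{q_n(x)}{\tq(x)}~\geq~M\big(\tfrac12Db^2-O(Db)\big)\ln2
  ~=~\Omega(nb^2/D^{k+1})~\geq~n^{1-\eps}.
\]
\qed

\section{Open Problems}\label{sec:Open}

Our bounds determine the exponent of the regret, but they stop short of
linear growth. The weakest question in Open Problem~7 of \cite{Hut14}
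therefore remains open for block sorting.

\begin{open}[Sublinear regret for block sorting]
For the back ends of Section~\ref{sec:Ex}, is there a fast online $\tq$
with $R_n(\tq||q_n)=o(n)$?
\end{open}

The proof needs a back end that wastes almost nothing on each of the
three kinds of pieces. It does not cover move-to-front followed by a
single order-zero table for the whole file, which is the basic
algorithm analysed in \cite{Man01}. Nor does it cover the program bzip2
itself, whose Huffman stage can waste a linear number of bits.

The regret we prove is a vanishing fraction of the offline code length,
most of which is spent on the keys. We do not know whether these
estimators beat all fast online predictors by a constant factor on some
strings. We also do not know the least expected regret when the data
are drawn from $q_n^*$ itself.

\appendix
\section{From Parity Equations to 3SAT}\label{app:SAT}

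This step is Feige's \cite{Fei02}. We prove it for the parameters we
need. Let $k=3$, $m=Db^4$ and $\theta:=10\lceil b^{5/2}\rceil$. We show
that, for large $D$, a $(D,m,D\theta)$-refuter of size $S$ yields a
circuit of size $S+D^{O(1)}$ that refutes at least half of all 3CNF
formulas with $m$ clauses and no satisfiable one.

A random clause consists of a uniform tuple $u\in T$ and uniform signs
$\tau_1,\tau_2,\tau_3$. Under an assignment $\xi\in\{\pm1\}^D$, its
literals have the values $\zeta_i=\tau_i\xi_{u_i}$, where $+1$ means
false. Associate with the clause the parity equation
$\zeta_1\zeta_2\zeta_3=-1$. This maps a random formula to a random
system.

A satisfied clause has $(1+\zeta_1)(1+\zeta_2)(1+\zeta_3)=0$, that is,
\begin{equation}\label{eq:Clause}
  1+\zeta_1\zeta_2\zeta_3~=~-(\zeta_1+\zeta_2+\zeta_3)
  -(\zeta_1\zeta_2+\zeta_1\zeta_3+\zeta_2\zeta_3).
\end{equation}
For clause $t$, define two $D\times D$ matrices. The matrix $U_t$ has
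entry $\tau_i$ at $(u_i,u_i)$. The matrix $V_t$ has entry
$\tau_i\tau_{i'}$ at $(u_i,u_{i'})$ for $i\neq i'$. All other entries
are zero. Put $U:=\sum_tU_t$ and $V:=\sum_tV_t$.

Suppose $\xi$ satisfies the formula and violates $e'$ of the equations.
Summing \eqref{eq:Clause} over the clauses gives
\[
  2e'~=~-\sum_{a\in[D]}U_{aa}\xi_a-\tfrac12\xi^\top V\xi
  ~\leq~D\|U\|+\tfrac12D\|V\|,
\]
where $\|\cdot\|$ is the spectral norm. If both norms are below
$\theta$, then $e'\leq D\theta$, and the refuter does not refute the
system. Our circuit refutes the formula if and only if both norms are
below $\theta$ and the refuter refutes the system. It thus never
refutes a satisfiable formula. The norm conditions say that
$\theta I\pm U$ and $\theta I\pm V$ are positive definite, which can be
tested in polynomial time.

It remains to bound the norms for a random formula. We use the matrix
Bernstein inequality \cite{Tro12}. For independent symmetric
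$D\times D$ matrices $Y_t$ with mean zero, $\|Y_t\|\leq2$ and
$\|\sum_t\E Y_t^2\|\leq\nu$, it states that
\[
  \Pr\Big[\Big\|\sum_tY_t\Big\|\geq\theta\Big]
  ~\leq~2D\exp\Big(-\frac{\theta^2}{2\nu+4\theta/3}\Big).
\]
Both $U_t$ and $V_t$ have mean zero and norm at most 2. Let $\Pi_t$ be
the diagonal projection onto the three variables of clause $t$. Then
$U_t^2=\Pi_t$, $V_t^2=V_t+2\Pi_t$ and $\E\Pi_t=3I/D$. So $\nu=6b^4$
serves for both sums, and for large $b$ each tail is at most
$2D\exp(-7b)=o(1)$. A random formula is therefore refuted with
probability at least $\frac34-o(1)\geq\frac12$.
\qed

\section{List of Notation}\label{app:Not}

\begin{tabbing}
\hspace{0.22\textwidth}\=\kill
{\bf Symbol}\>{\bf Meaning}\\[0.5ex]
$\X$, $d$, $n$\>alphabet, its size, string length\\
$L(x)$, $\rho$\>Burrows--Wheeler transform, back end\\
$q_n$, $q_n^*$\>block sorting estimator, its normalized version\\
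$\tq$, $R_n$\>online predictor, its extra regret\\
$\C$, $\A$, $\F$\>letter pairs of constant, alternating and free pieces\\
$D=2^b$, $k$\>number of variables, variables per equation\\
$m$, $e$, $\eta$\>number of equations, allowed violations, noise rate\\
$T$\>tuples of $k$ different variables\\
$s$, $E$\>assignment, tuples with a flipped output\\
$W$, $N$\>number of offsets, number of cards\\
$g$, $h$, $\lambda$\>bits per key, fields per record, marker length\\
$B$, $M$\>block length, number of blocks\\
$\kappa_t$, $v_t$\>key and rank of card $t$\\
$\K$, $\G$\>sequences of different keys, the good ones among them\\
$\omega$, $Z(\omega)$\>view of the first $m$ cards, number of its completions\\
$X_j$, $\hd_j$\>block $j$, its first $m$ records\\
$\forall'n$\>for all but finitely many $n$
\end{tabbing}

\end{document}
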